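# Pseudolikelihood learning of sparse Ising models with loops and long-range order

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the behavior of the unregularized pseudolikelihood estimator for sparse Ising models with $N$ spins and $M\sim\alpha N$ samples. Abbara, Kabashima, Obuchi and Xu studied this problem by the replica method for paramagnetic teachers on tree-like graphs. We prove a theorem for bounded-degree teachers that needs neither restriction. It assumes only that the teacher looks locally like one pure phase with bounded covariance, up to a spin flip. Below a sharp threshold $\alpha_c$ the estimator does not exist. Above it, the estimator behaves as a deterministic vector plus Gaussian noise, with a failure probability small enough for a union bound over all spins. The theorem covers ferromagnets on regular random graphs at every temperature, the spin glass on those graphs throughout its paramagnetic phase, and lattice ferromagnets away from the critical point.

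On regular random graphs we prove the predicted equations of state and the predicted overestimation of the couplings, and we extend the equations to the ordered phase. The predicted threshold $2$ must be replaced by a larger value. On Erdős–Rényi graphs no finite $\alpha$ suffices for the whole network. On the square lattice the estimator has spurious couplings that survive as $N\to\infty$.

## 1 Introduction

The pseudolikelihood (PL) method infers the couplings of an Ising model by a logistic regression of each spin on all the others. With regularization, a bounded-degree network can be learned from $O(\log N)$ samples [2]. Without it, order $N$ samples are needed. The questions at that scale are where learning becomes possible and what bias and noise remain.

Building on the fully-connected analysis of Bachschmid-Romano and Opper [3], Abbara, Kabashima, Obuchi and Xu [1] addressed these questions for sparse teachers. They postulated that the estimator is a mean supported on the true neighbors plus a weak noise on every coordinate. The replica method then gave equations of state (EOS), from which they predicted overestimated couplings and perfect reconstruction for all $\alpha>2$. They named strong couplings and loops as the limitations of their theory. Meng, Obuchi and Kabashima [4] extended the replica calculation to regularized estimators on tree-like paramagnets.

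Rigorous results are available for other designs. For Gaussian covariates, Candès and Sur found the existence threshold of logistic regression [5] and its bias and variance [6]. Universality theorems [7, 8] transfer Gaussian formulas to designs whose relevant projections are asymptotically Gaussian. This fails here, because the teacher's local field takes finitely many values.

The closest results we know are those of Yaakoubi, Louart, Tiomoko and Liao [9], which are partly heuristic, and of Zhang, Louart, Tiomoko and Liao [10], which are rigorous. They describe the fitted score as a non-Gaussian signal plus Gaussian noise. The theorems of [10] require a penalty, a Poincaré inequality and a bounded second-moment matrix. Our problem has no penalty, and in an ordered phase its second-moment matrix is unbounded.

The present paper derives the signal-plus-noise description from the local weak limit of the teacher alone. No functional inequality or spectral bound is assumed for the finite system. Our threshold formula has the form found in [5], and our EOS have the form found in [1, 6, 9, 10]. What is new is their proof for Ising data, including ordered phases and loopy graphs, and the consequences for network reconstruction.

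Section 2 formulates the problem, states the main theorem and recalls the Gaussian case. Section 3 proves the theorem and verifies its assumption for four classes of teachers. Section 4 treats regular random (RR) graphs, Erdős–Rényi (ER) graphs and the square lattice. Section 5 discusses what remains open. Auxiliary computations are in the appendices.

## 2 Formulation

### 2.1 Inference framework

The teacher is the distribution $P(s)\propto\exp(\sum_{i<j}J_{ij}s_is_j)$ on $\{\pm1\}^N$. Its couplings are supported on a graph $G_N$. Degrees and couplings are bounded uniformly in $N$, except in sec. 4.2. The student receives $M$ independent samples, with $M/N\to\alpha\in(0,\infty)$.

Label the spin under study by $0$, and put $n=N-1$ and $a=(s_0s_j)_{j\ne0}$. The PL estimator $\hat J\in\mathbb R^n$ minimizes
$$\mathcal L(w)=\frac1M\sum_{\mu=1}^M\ell(w\cdot a^\mu),\qquad \ell(x)=\log(1+e^{-2x}).$$
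We identify $\mathbb R^n$ with the vectors in $\mathbb R^N$ that vanish at $0$. Let $C=\mathbb E\,ss^\top$ and $\Sigma=\mathbb E\,aa^\top$. We write $|w|$ for the Euclidean norm, and
$$\langle u,v\rangle=u^\top Cv,\qquad \|v\|^2=\langle v,v\rangle .$$
For random variables, $\|\cdot\|_2$ is the $L^2$ norm. Also $x_\pm=\max(\pm x,0)$. The letters $A$ and $\kappa$ denote positive constants, independent of $N$, that may change between lines.

Two elementary bounds hold at every temperature:
$$\mathbb P(|w\cdot a|\ge\kappa|w|)\ge\kappa,\qquad \mathbb P(a=-x)\ge\kappa\,\mathbb P(a=x).\tag{1}$$
The second follows by flipping $s_0$. For the first, note that $a$ has the law of $(s_j)_{j\ne0}$ given $s_0=1$. The graph splits into boundedly many independent sets, and one of them carries a fixed fraction of $|w|^2$. Given the other spins, the spins in this set are independent and take each sign with probability at least $\kappa$. Symmetrization and the Paley–Zygmund inequality give the bound. The same argument applies to $w\cdot s$, and in particular $\|w\|\ge\kappa|w|$.

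### 2.2 Teacher models

A sequence of teachers with marked vertices *converges locally* if, for every radius, the balls around the marked vertices are eventually isomorphic, and the couplings and spin marginals on them converge. The limit is a Gibbs measure on a rooted graph.

We call the limit **pure** if it equals $\frac12(\nu+\bar\nu)$, where $\bar\nu$ is the spin flip of $\nu$ and the following hold.

- $\nu$ is an extremal Gibbs measure.
- For some $\Lambda<\infty$, $\operatorname{Var}_\nu(w\cdot s)\le\Lambda|w|^2$ for all finitely supported $w$.
- Either $\nu=\bar\nu$, or the magnetizations $m_j=\nu(s_j)$ satisfy $\sum_jm_j^2=\infty$.

**Assumption P.** There are vertex sets $V_N$ with $|V_N|/N\to1$ such that every sequence of vertices $i_N\in V_N$, with $N\to\infty$ along any subsequence, has a further subsequence with a pure local limit.

Distinct extremal measures are singular on the tail $\sigma$-field [11]. If $\nu\ne\bar\nu$, let $\sigma=\pm1$ be the tail variable indicating the phase. Otherwise put $\sigma=0$. In the first case the variance bound gives
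$$\sum_{j\in D}m_js_j\Big/\sum_{j\in D}m_j^2\longrightarrow\sigma\quad\text{in }L^2\tag{2}$$
as the finite set $D$ increases to the set of non-root vertices. The coefficient vectors in (2) tend to zero in Euclidean norm.

### 2.3 Limit problem and main result

Suppose that the teacher seen from spin $0$ has a pure limit. Let $\mathcal H$ be the $L^2$ closure, under this limit, of the variables $w\cdot a$ with $w$ finitely supported. By (1), the map $w\cdot a\mapsto w$ extends continuously from $\mathcal H$ to $\ell^2$. We call its value the *coefficient vector*. The true field is $h=\sum_jJ_{0j}a_j\in\mathcal H$.

With $Z$ an independent standard Gaussian, define
$$\frac1{\alpha_c}=\inf_{f\in\mathcal H}\mathbb E(f+Z)_-^2,\qquad 
\Phi(f,\rho)=\inf_{\|V\|_2\le\rho/\sqrt\alpha}\mathbb E\,\ell(f+\rho Z+V)\quad(\rho\ge0).\tag{3}$$
Here $V$ is any random variable. By Jensen's inequality it may be taken to be a function of $(f,Z)$. Thus $\Phi$ is defined for every integrable $f$ and depends only on its law. It is convex, Lipschitz in $\rho$, and $2$-Lipschitz in $f\in L^1$.

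For $\chi\ge0$, let $\psi_\chi(t)$ be the unique solution $\psi$ of $\psi=1-\tanh(t+\chi\psi)$.

**Lemma 1.**

(a) We have $2\le\alpha_c<\infty$, and $\alpha_c>2$ if $h\ne0$.

(b) If $\alpha>\alpha_c$, then $\Phi(f,\rho)\ge\kappa(\|f\|_2+\rho)$ on $\mathcal H\times[0,\infty)$, and $\Phi$ has a unique minimizer $(f_*,r)$ there. We have $r>0$. For some $\chi>0$, the variable $\psi=\psi_\chi(f_*+rZ)$ satisfies
$$\mathbb E[\psi f]=0\ \ (f\in\mathcal H),\qquad r^2=\alpha\chi^2\,\mathbb E\psi^2,\qquad r=-\alpha\chi\,\mathbb E[Z\psi].\tag{4}$$

(c) As $\alpha\to\infty$, $f_*\to h$ in $L^2$ and $r\to0$.

The proof is in Appendix A. Write $\Phi_*=\Phi(f_*,r)$. Let $\bar J$ be the coefficient vector of $f_*$. We copy it to $G_N$ on a ball whose radius diverges slowly, and set it to zero elsewhere.

**Theorem 2.** Suppose that Assumption P holds and that the teacher seen from spin $0$ has a pure limit.

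(a) If $\alpha<\alpha_c$, then with probability tending to one there is a $w$ with $w\cdot a^\mu>0$ for all $\mu$. In particular, $\mathcal L$ has no minimizer.

(b) Let $\alpha>\alpha_c$ and $\zeta\sim\mathcal N(0,r^2\Sigma^{-1}/N)$. Fix $\varepsilon>0$ and any sequence of functions $F:\mathbb R^n\to\mathbb R$ that are $1$-Lipschitz for $|\cdot|$. For some $\kappa>0$ and all large $N$, with probability at least $1-e^{-\kappa\sqrt N}$, the estimator exists, is unique, and satisfies
$$|F(\hat J)-\mathbb EF(\bar J+\zeta)|\le\varepsilon .$$

Taking $F(w)=|w-\bar J|_\infty$ and $F(w)=|w-J_{0\cdot}|$ gives the coordinatewise limit and the residual sum of squares:
$$|\hat J-\bar J|_\infty\to0,\qquad |\hat J-J_{0\cdot}|^2=|\bar J-J_{0\cdot}|^2+\frac{r^2}N\operatorname{Tr}\Sigma^{-1}+o(1).\tag{5}$$

### 2.4 The Gaussian case revisited

We use the convex Gaussian min-max theorem [12] in the following form. Let the $M\times d$ matrix $G$ and the vectors $g,g'$ have independent standard Gaussian entries. For compact ranges of $x,y$ and continuous $\Theta$, put
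$$P_1=\min_x\max_y\{y\cdot Gx+\Theta(x,y)\},\qquad P_2=\min_x\max_y\{|x|\,g\cdot y+|y|\,g'\cdot x+\Theta(x,y)\}.$$
Then $\mathbb P(P_1<t)\le2\mathbb P(P_2\le t)$. If the ranges are convex and $\Theta$ is convex-concave, then also $\mathbb P(P_1>t)\le2\mathbb P(P_2\ge t)$.

**Lemma 3.** Let $M/d\to\alpha$. Let $f_\mu$ be independent copies of a uniformly bounded variable $f$, independent of $G$. The law of $f$ may depend on $N$.

(a) For fixed $0\le\rho_1\le\rho_2$,
$$\min_{\rho_1\le|x|\le\rho_2}\frac1M\sum_\mu\ell(f_\mu+(Gx)_\mu)\ge\min_{\rho_1\le\rho\le\rho_2}\Phi(f,\rho)-o_{\mathbb P}(1).$$
If $\rho_1=0$, the two minima differ by $o_{\mathbb P}(1)$.

(b) If $\limsup\|(1-f-\rho Z)_+\|_2<\rho/\sqrt\alpha$, then $\min_{|x|\le\rho}\frac1M\sum_\mu(1-f_\mu-(Gx)_\mu)_+^2\to0$ in probability.

*Proof.* Write $\ell(t)=\max_{-2\le y\le0}(yt-\ell^*(y))$. In $P_2$ the optimal direction of $x$ is $-g'$. The minimax theorem then gives
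$$P_2=\min_{\rho_1\le\rho\le\rho_2}\ \min_{|V|\le\rho|g'|}\sum_\mu\ell(f_\mu+\rho g_\mu+V_\mu).$$
Divided by $M$, the inner minimum is the functional in (3), evaluated at the empirical law of $(f_\mu,g_\mu)$ with radius $\rho|g'|/\sqrt M$. This functional is Lipschitz in the radius and, for the $W_1$ distance, in the law. The law of large numbers gives (a).

For (b), use $|z_+|=\max\{y\cdot z:y\ge0,|y|\le1\}$. Then $P_2\le(|(1-f-\rho g)_+|-\rho|g'|)_+$, which vanishes with probability tending to one. ∎

## 3 Details of the sparse Ising case

The proof splits every student vector into a signal, which ranges over a family of entropy $o(N)$, and a noise, which acts on the data as it would on Gaussian data.

We discretize by random rounding, following Livshyts [13]. Take a subspace of dimension $k$ and an orthonormal basis for $|\cdot|$ or for $\|\cdot\|$. Round each coordinate of a vector, independently and without bias, to a neighboring point of $(\eta/\sqrt N)\mathbb Z$. The error $e$ has norm at most $\eta$. In either norm, the functionals $w\mapsto w\cdot a^\mu$ and $w\mapsto w_j$ have norms at most $A\sqrt N$ and $A$. By the Markov and Hoeffding inequalities, for every dataset and large $N$ some rounding satisfies
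$$\frac1M\sum_\mu(e\cdot a^\mu)^2\le A\eta^2,\qquad |e|_\infty\le N^{-1/4}.\tag{6}$$
A ball of radius $T$ contains at most $[A(1+T\eta^{-1}\sqrt{N/k})]^k$ lattice points. This is always $e^{O(N)}$, and it is $e^{o(N)}$ when $k=o(N)$.

### 3.1 Signal and noise

**Lemma 4.** There are subspaces $W\subset\mathbb R^n$ of codimension $o(N)$ with the following properties.

(i) $|Cv|^2\le\|v\|^2\log N$ for $v\in W$.

(ii) Let $u\in\mathbb R^n$ and $v\in W$ satisfy $|u|,\|v\|=O(1)$, $\langle u,v\rangle=0$ and $|v|_\infty=O(N^{-1/4})$. For every bounded $\varphi$ with two bounded derivatives,
$$\mathbb E[\varphi(u\cdot a)e^{iv\cdot a}]-\mathbb E[\varphi(u\cdot a)]\,e^{-\|v\|^2/2}\to0 .$$

No bound on the variance of $u\cdot a$ is assumed. Step 3 below adapts Stein's method for conditionally centered random fields [14].

*Proof.* Fix $\epsilon\in(0,1)$.

*Step 1: consequences of purity.* There is an $R$ such that, for large $N$, every $j\in V_N$ has a ball $B_j$ around it of radius at most $R$ and a vector $p_j$ with
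$$|p_j|^2\le\epsilon^5,\qquad \mathbb Ee_j^2\le\epsilon^5,\qquad\text{where } e_j=\mathbb E[s_j\mid s_{B_j^c}]-p_j\cdot s.\tag{7}$$
To see this, consider a pure limit. The conditional mean of the root spin, given the exterior of a growing ball, converges in $L^2$ to $\sigma$ times the root magnetization. By (2), some finite ball and finitely supported vector satisfy (7) strictly. This is a local condition, so it passes to the approximating finite models. If no $R$ worked, Assumption P would give a pure limit of vertices at which (7) fails for larger and larger $R$, a contradiction.

Next, a flip-invariant function has the same mean under $\nu$ and $\bar\nu$. The same compactness argument therefore gives the following. For each $\delta>0$ there is an $R'$ such that, for large $N$,
$$\mathbb E\big|\mathbb E[T\mid s_{B(j,R')^c}]-\mathbb ET\big|\le\delta\tag{8}$$
for all $j\in V_N$ and all flip-invariant functions $T$ of the spins in the ball $B(j,R+1)$ with $|T|\le2$.

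*Step 2: the subspace.* For $j\in V_N$ put $\xi_j=s_j-\mathbb E[s_j\mid s_{B_j^c}]$. For other $j$, set $\xi_j$, $e_j$ and $p_j$ to zero. Let $P$ have rows $p_j$, and let $\Gamma=\mathbb E\,\xi s^\top$. Let $U$ be the span of the eigenvectors of $C$ with eigenvalue above $1/\epsilon$.

Define $W$ as the set of $v$ supported on $V_N\setminus\{0\}$ such that, in the Euclidean sense:

- $v$, $P^\top v$ and $\Gamma^\top v$ are orthogonal to $U$;
- $v$ is orthogonal to the eigenvectors of $PP^\top$ and of $\mathbb E\,ee^\top$ with eigenvalue above $\epsilon^4$.

By $\operatorname{Tr}C=N$ and (7), the codimension is at most $5\epsilon N+o(N)$. For $v\in W$ we have $|Cv|^2\le\|v\|^2/\epsilon$ and
$$\|v\cdot(s-\xi)\|_2\le\|P^\top v\|+\|v\cdot e\|_2\le2\epsilon^{3/2}|v|,\qquad |Cv-\Gamma^\top v|\le2\epsilon|v|.\tag{9}$$
For the last bound, note that $Cv-\Gamma^\top v=\mathbb E[(v\cdot(s-\xi))s]$ is orthogonal to $U$, and test it against unit vectors of $U^\perp$.

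*Step 3: the characteristic function.* Put
$$\Psi(x,y)=2\,\mathbf 1_{\{s_0=1\}}\varphi(x)e^{ity},\qquad H(t)=\mathbb E\Psi(u\cdot s,v\cdot s)=\mathbb E[\varphi(u\cdot a)e^{itv\cdot a}].$$
By (9), $H'(t)=i\sum_jv_j\mathbb E[\xi_j\Psi]+O(\epsilon)$.

Let $x_j=\sum_{k\in B_j}u_ks_k$ and $y_j=\sum_{k\in B_j}v_ks_k$. If $0\notin B_j$, then $\xi_j$ is orthogonal to $\Psi(u\cdot s-x_j,v\cdot s-y_j)$. Taylor expansion gives, uniformly for $t\in[0,1]$,
$$H'(t)=i\,\mathbb E[X\partial_x\Psi+Y\partial_y\Psi]+O(\epsilon)+o(1),\qquad X=\sum_jv_j\xi_jx_j,\quad Y=\sum_jv_j\xi_jy_j .$$
Indeed, the remainders total at most $A_R|v|_\infty(|u|^2+|v|^2)$, and the indices with $0\in B_j$ contribute $O_R(|v|_\infty)$.

Since $\mathbb E\xi_js_k=0$ for $k\notin B_j$, (9) gives $\mathbb EX=v^\top\Gamma u=O(\epsilon)$ and $\mathbb EY=\|v\|^2+O(\epsilon)$.

Write $X=\sum_jc_jT_j$, with $c_j=|v_j|\sum_{k\in B_j}|u_k|$ and $T_j$ as in (8). Then $\sum c_j=O_R(1)$ and $\sum c_j^2\to0$. By (8), pairs at distance more than $R'+R+1$ contribute $O_R(\delta)$ to $\operatorname{Var}X$. The other pairs contribute $O_{R,R'}(\sum c_j^2)$. Hence $\operatorname{Var}X\to0$, and likewise $\operatorname{Var}Y\to0$. We obtain
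$$H'(t)=-t\|v\|^2H(t)+O(\epsilon)+o(1),$$
where the constant in $O(\epsilon)$ does not depend on $R$. Integrate over $[0,1]$. Finally, let $\epsilon=\epsilon_N\ge1/\log N$ tend to zero sufficiently slowly. ∎

The next lemma is a Lindeberg replacement. Its polynomial approximation step follows Montanari and Saeed [7]. Write $[x]_B$ for $x$ clipped to $[-B,B]$.

**Lemma 5.** Let $|u|=O(1)$ and $f_\mu=[u\cdot a^\mu]_B$. Let $\mathcal N$ be a nonempty deterministic set of $e^{O(N)}$ vectors $v\in W$ with $\langle u,v\rangle=0$, $\|v\|\le A$ and $|v|_\infty\le2N^{-1/4}$. Let $\lambda$ be continuous with $0\le\lambda(f,x)\le A(1+x^2)$. If $g^\mu\sim\mathcal N(0,\Sigma)$ are independent of each other and of the data, then
$$\mathbb E\min_{v\in\mathcal N}\frac1M\sum_\mu\lambda(f_\mu,v\cdot a^\mu)-\mathbb E\min_{v\in\mathcal N}\frac1M\sum_\mu\lambda(f_\mu,v\cdot g^\mu)\to0 .$$

*Proof.* Replacing each minimum by $-(\beta M)^{-1}\log\sum_ve^{-\beta\sum_\mu\lambda}$ costs $O(1/\beta)$. Fix $\beta$ and exchange one sample at a time. It suffices to show that $\mathbb E\log Y-\mathbb E\log Y'\to0$ for every sequence of probability measures $\pi$ on $\mathcal N$, where
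$$Y=\int e^{-\beta\lambda(f,v\cdot a)}d\pi(v),\qquad Y'=\int e^{-\beta\lambda(f,v\cdot g)}d\pi(v).$$

Apply Lemma 4 to linear combinations of $v_1,\dots,v_k\in\mathcal N$. It shows that $(f,v_1\cdot a,\dots,v_k\cdot a)$ and $(f,v_1\cdot g,\dots,v_k\cdot g)$ have the same limit along any subsequence on which the latter converges in law. Hence $\mathbb EY^k-\mathbb EY'^k\to0$ for every $k$. Since $Y,Y'\in[0,1]$, they also have the same subsequential limits.

The second moments of $v\cdot a$ and $v\cdot g$ agree exactly. Together with convergence in law, this makes $(v\cdot a)^2$ uniformly integrable along every sequence $v\in\mathcal N$. By Jensen's inequality, $0\le-\log Y\le\beta\int\lambda\,d\pi$. So $\log Y$ is uniformly integrable, and so is $\log Y'$. Let $N\to\infty$ and then $\beta\to\infty$. ∎

### 3.2 Properties of the direct problem

The signal may involve spins far from $0$. We show that such spins can contribute only the phase $\sigma$ and independent noise.

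**Lemma 6.** Let $|u_N|=O(1)$. Suppose that $(s,u_N\cdot a)$ converges in law, locally in $s$, to $(s,f)$ with $\mathbb E|f|<\infty$. Then $\mathbb E[f\mid s]\in\mathcal H$.

*Proof.* Pass to a subsequence on which $u_N$ converges coordinatewise to some $u\in\ell^2$. Put
$$Y=s_0f-\sum_ju_j(s_j-\sigma m_j).$$
The series converges in $L^2$ by the variance bound.

For a finite set $D$, the variable $s_0f-\sum_{j\in D}u_js_j$ is a limit of functions of the spins outside $D$. Given this variable and $s_{D^c}$, the law of $s_D$ is therefore the Gibbs kernel. The pair $(Y,\sigma)$ is a function of these conditioning variables. So conditioning on any event determined by $(Y,\sigma)$ leaves $s$ distributed according to a Gibbs measure.

By extremality of $\nu$ and $\bar\nu$, $Y$ is independent of $s$ given $\sigma$. By flip symmetry, $\mathbb E[Y\mid s]$ is then a multiple of $\sigma$. The claim follows from (2). ∎

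Put $\bar\Phi(\rho)=\inf_{f\in\mathcal H}\Phi(f,\rho)$. This is a Lipschitz function.

**Lemma 7.** Fix $L,\rho_0,\eta>0$. If $B$ is sufficiently large, then for all large $N$,
$$\Phi([u\cdot a]_B,\rho)\ge\bar\Phi(\rho)-\eta\qquad(|u|\le L,\ \rho\le\rho_0).$$

*Proof.* Otherwise there are counterexamples $f_k=[u_k\cdot a]_{B_k}$ and $\rho_k\to\rho$, with $B_k,N_k\to\infty$. Since $\ell(x)\ge2x_-$, the means $\mathbb E(f_k)_-$ are bounded. By (1), so are the means $\mathbb E|f_k|$. Hence $\mathbb P(f_k\ne u_k\cdot a)\to0$.

Choose nearly optimal $V_k$ in (3), and take a subsequential limit $(s,f,Z,V)$ of $(s,f_k,Z,V_k)$. Fatou's lemma gives
$$\mathbb E|f|<\infty,\qquad\|V\|_2\le\rho/\sqrt\alpha,\qquad\mathbb E\ell(f+\rho Z+V)\le\bar\Phi(\rho)-\eta .$$
Conditioning on $(s,Z)$ and applying Jensen's inequality gives $\Phi(\mathbb E[f\mid s],\rho)\le\bar\Phi(\rho)-\eta$. This contradicts Lemma 6. ∎

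We also need two geometric facts about the data, proved in Appendix B.

**Lemma 8.** Each statement holds with probability at least $1-e^{-\kappa N}$ for large $N$.

(a) If $\alpha>2$, every $w$ satisfies $|w\cdot a^\mu|\ge\kappa|w|$ for at least $\kappa M$ indices $\mu$.

(b) For some constant $\eta_0>0$: if some $w$ has $\frac1M\sum_\mu(1-w\cdot a^\mu)_+^2\le\eta_0$, then some $w'$ has $w'\cdot a^\mu>0$ for all $\mu$.

### 3.3 Lower bound on the cost

**Proposition 9.** Let $\alpha>\alpha_c$ and $L,\eta>0$. With probability at least $1-e^{-\kappa N}$ for large $N$,
$$\inf_{|w|\le L}\mathcal L(w)\ge\Phi_*-\eta .$$

*Proof.* Orthogonality in this proof refers to $\langle\cdot,\cdot\rangle$. For a vertex set $S$, let $W_S=\{v\in W:v_j=0\text{ for }j\in S\}$, and let $U_S$ be its orthogonal complement in $\mathbb R^n$.

*Decomposition.* Given $|w|\le L$, start with $S=\emptyset$ and let $v$ be the projection of $w$ onto $W_S$. Initially $\|v\|^2=\langle v,w\rangle\le L|Cv|$, so $\|v\|^2\le L^2\log N$ by Lemma 4(i).

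While some $|v_j|$ exceeds $N^{-1/4}$, add $j$ to $S$ and project again. Each step lowers $\|v\|^2$ by at least $\kappa N^{-1/2}$. The process therefore ends with
$$w=u+v,\qquad u\in U_S,\quad v\in W_S,\quad |v|_\infty\le N^{-1/4},\quad |S|\le A\sqrt N\log N.\tag{10}$$
There are $e^{o(N)}$ possible sets $S$, and $\dim U_S=o(N)$.

By Lemma 1(b), choose $\rho_0$ with $\bar\Phi(\rho_0)\ge2$. We claim that, with the stated probability,
$$\mathcal L(u+v)\ge\bar\Phi(\|v\|)-A\eta\tag{11}$$
for all pairs as in (10) with $|u+v|\le L$ and $\|v\|\le\rho_0$.

*The claim suffices.* It covers the case $\|v\|\le\rho_0$ directly. If $\|v\|>\rho_0$, apply it to $tw$ with $t=\rho_0/\|v\|$. For small $\eta$ this gives $\mathcal L(tw)>\log2=\mathcal L(0)$. Convexity then gives $\mathcal L(w)>\log2\ge\Phi_*$. Finally rescale $\eta$.

*Proof of the claim.* Here $|u|\le L+A\rho_0$. Round $u$ within $U_S$ using $|\cdot|$, and round $v$ within $W_S$ using $\|\cdot\|$. By (6), the cost changes by at most $A\eta$.

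Fix $S$, the rounded $u$, and an interval $I$ from a partition of $[0,\rho_0+1]$ into pieces of length at most $\eta$. There are $e^{o(N)}$ such choices. Let $\mathcal N$ be the set of lattice points of $W_S$ with $\|v\|\in I$ and $|v|_\infty\le2N^{-1/4}$. Put
$$f=[u\cdot a]_B,\qquad\lambda(f,x)=\ell(f+x)-\ell(B+x).$$
Then $0\le\lambda\le4B$ and $\lambda(f,x)\le\ell(u\cdot a+x)$.

By McDiarmid's inequality, $\min_{\mathcal N}\frac1M\sum_\mu\lambda(f_\mu,v\cdot a^\mu)$ is within $\eta$ of its mean, except with probability $e^{-\kappa N}$. We have $\ell(B+x)\le\ell(B/2)+x^2/B$, and the Gaussian matrix satisfies $\mathbb E\|G\|_{\rm op}^2\le AM$. So Lemmas 5 and 3(a) bound this mean from below by
$$\min_{\rho\in I}\Phi(f,\rho)-\ell(B/2)-A/B-o(1).$$
The $o(1)$ is uniform over our choices, because those lemmas hold for arbitrary sequences. Take $B$ large, apply Lemma 7, and take a union bound. This proves (11). ∎

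### 3.4 Proof of Theorem 2

**Part (b).** We construct one nearly optimal vector with the required Gaussian behavior. We then show that the minimizer is close to it.

Fix a small $\delta\in(0,r)$ and a much smaller $\eta$. Constants multiplying $\delta$ or $\eta$ below depend on neither. By uniqueness in Lemma 1, we may assume that
$$\min_{\rho\le r-\delta}\Phi(f_*,\rho)\ge\Phi_*+5\eta .$$
Choose a finitely supported $u$ with $\|u\cdot a-f_*\|_2\le\eta$ in the limit model. Then $|u-\bar J|\le A\eta+o(1)$, and the variables $f_\mu=u\cdot a^\mu$ are bounded. Let $W'=\{v\in W:\langle u,v\rangle=0\}$.

*Step 1: Gaussian data.* Let $v_G$ minimize $\frac1M\sum_\mu\ell(f_\mu+v\cdot g^\mu)$ over $v\in W'$ with $\|v\|\le r$. Apply Lemma 3(a) with radii $r$ and $r-\delta$. With probability tending to one, the minimum is at most $\Phi_*+3\eta$ and $\|v_G\|>r-\delta$.

By rotation invariance, the direction of $v_G$ is uniform on the $\|\cdot\|$-sphere of $W'$. Hence $|v_G|_\infty\le N^{-1/4}$ with probability tending to one.

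The projection of $\zeta$ onto $W'$ also has uniform direction. Its norm tends to $r$, and its distance from $\zeta$ tends to zero. We can therefore couple $v_G$ and $\zeta$ so that $|v_G-\zeta|\le A\delta$ with probability tending to one. By Gaussian concentration, $F(u+\zeta)-\mathbb EF(u+\zeta)\to0$ in probability.

Let $\mathcal N$ be the set of lattice points $v\in W'$ with
$$\|v\|\le r+\eta,\qquad|v|_\infty\le2N^{-1/4},\qquad|F(u+v)-\mathbb EF(\bar J+\zeta)|\le A\delta .$$
Put $\lambda(f,x)=\ell(f+x)+\eta|f+x|$. Round $v_G$ and use the moment bounds on $\|G\|_{\rm op}/\sqrt M$. This shows that the Gaussian expectation in Lemma 5 is at most $\Phi_*+A\eta$ for large $N$. By that lemma, a bound of the same form holds for the Ising expectation.

*Step 2: concentration.* Let $T=\min_{\mathcal N}\sum_\mu\lambda(f_\mu,v\cdot a^\mu)$. Let $T_\mu$ be the minimum without sample $\mu$, attained at $v_\mu$. Then
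$$0\le T-T_\mu\le\lambda(f_\mu,v_\mu\cdot a^\mu).$$
The right side is $O(\sqrt N)$, and its second moment given the other samples is $O(1)$. The $\mu$th Doob martingale difference of $T$ equals that of $T-T_\mu$. Freedman's inequality therefore gives $\mathbb P(T>\mathbb ET+\eta M)\le e^{-\kappa\sqrt N}$.

Outside this event, some $w_0\in u+\mathcal N$ satisfies
$$\mathcal L(w_0)+\frac\eta M\sum_\mu|w_0\cdot a^\mu|\le\Phi_*+A\eta .$$
Take $L$, independent of $\delta$ and $\eta$, such that $|w_0|\le L-1$. On the event of Proposition 9 we obtain
$$\mathcal L(w_0)\le\Phi_*+A\eta,\qquad\frac1M\sum_\mu|w_0\cdot a^\mu|\le A.\tag{12}$$

*Step 3: locating the minimizer.* Let $w_1$ minimize $\mathcal L$ on $\{|w|\le L\}$. By (12) and Proposition 9,
$$\tfrac12\mathcal L(w_0)+\tfrac12\mathcal L(w_1)-\mathcal L\big(\tfrac{w_0+w_1}2\big)\le A\eta.\tag{13}$$
Suppose that $|w_1-w_0|\ge\delta$. By Lemma 8(a) and (12), a fixed fraction of the samples satisfy both $|(w_1-w_0)\cdot a^\mu|\ge\kappa\delta$ and $|w_0\cdot a^\mu|\le A$.

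The gap $\frac12\ell(x)+\frac12\ell(y)-\ell(\frac{x+y}2)$ is positive for $y\ne x$ and increases as $y$ moves away from $x$. So the left side of (13) exceeds a positive constant that depends on $\delta$ but not on $\eta$. This is impossible for small $\eta$.

Hence $|w_1-w_0|<\delta$. So $w_1$ is an interior point, and therefore a global minimizer. It is unique, because the $a^\mu$ span $\mathbb R^n$ by Lemma 8(a). Finally $|F(w_1)-\mathbb EF(\bar J+\zeta)|\le A\delta\le\varepsilon$.

**Part (a).** Since $\alpha<\alpha_c$, some finitely supported $u$ has $\|(u\cdot a+Z)_-\|_2<\alpha^{-1/2}$ in the limit. For large $\rho$, the variable $f=\rho\,u\cdot a$ then satisfies the hypothesis of Lemma 3(b).

Define $W'$ as above and put $\lambda(f,x)=(1-f-x)_+^2$. Among the minimizers of the Gaussian problem on $\{v\in W':\|v\|\le\rho\}$, take the one of least norm. Its law is rotation invariant, so its coordinates are at most $N^{-1/4}$ with probability tending to one. Rounding with precision $\eta$ and applying Lemma 5 gives
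$$\limsup_N\mathbb E\inf_w\frac1M\sum_\mu(1-w\cdot a^\mu)_+^2\le A\eta^2 .$$
Since $\eta$ is arbitrary, Markov's inequality and Lemma 8(b) complete the proof. ∎

### 3.5 Applicable range of the assumption

Call a sequence of $c$-regular graphs *tree-like* if it has $o(N)$ cycles of each fixed length. RR graphs are tree-like with high probability.

**Proposition 10.** Assumption P holds in the following cases.

(a) Any graphs and couplings with $\sup_{N,i}\sum_j\tanh|J_{ij}|<1$.

(b) The ferromagnet $J_{ij}=K$ on the torus of any dimension $d\ge2$, for $K\ne K_c(d)$.

(c) The ferromagnet on tree-like $c$-regular graphs, $c\ge3$, for every $K>0$.

(d) Independent uniform signs $J_{ij}=\pm K$ on the same graphs, when $(c-1)\tanh^2K<1$. Here we exclude a set of signs of probability $o(1)$.

In (a) and (b), and in (c) for vertex-transitive graphs, $V_N$ can be the whole vertex set.

*Proof.* (a) Every limit satisfies Dobrushin's condition. Its Gibbs measure is therefore unique, with uniformly summable covariances [11, Ch. 8].

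(b) Every limit is invariant under translations and the spin flip. Translation-invariant Gibbs measures are mixtures of the plus and minus states [15], so the limit is their symmetric mixture. For $K\ne K_c$, the covariances of the plus state decay exponentially [16]. Its magnetization is constant, and is nonzero when the two states differ.

(c) By [17, Theorem 2.4], the local marginals at all but $o(N)$ vertices converge to $\frac12(\nu+\bar\nu)$, where $\nu$ is the plus state on the tree. Let $x$ be the largest solution of
$$x=(c-1)\operatorname{artanh}(\tanh K\tanh x),\qquad\text{and put}\quad\theta=\tfrac12[\tanh(x+K)-\tanh(x-K)].\tag{14}$$
The measure $\nu$ is a Markov chain on the tree, with constant magnetization $m$ and $\mathbb E_\nu[s_k-m\mid s_j]=\theta(s_j-m)$ on edges.

The right side of the fixed-point equation is concave on $[0,\infty)$ and has derivative $(c-1)\theta$ at $x$. Hence $(c-1)\theta\le1$, and so $(c-1)\theta^2<1$.

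Orient the tree toward an end. The innovations $(s_j-m)-\theta(s_{{\rm parent}(j)}-m)$ are orthogonal, and the parent operator has norm $\sqrt{c-1}$ on $\ell^2$. Summing a geometric series gives the variance bound with $\Lambda=(1-\theta\sqrt{c-1})^{-2}$.

(d) Put $\theta=\tanh K$. On the tree, the signs can be removed by a gauge transformation. The free measure is extremal when $(c-1)\theta^2<1$ [18], and the preceding variance bound applies to it. It remains to prove local convergence. We use planting, as in [19].

Write $J_{ij}=K\epsilon_{ij}$ and $\hat Z=2^{-N}\sum_s\prod_{ij}(1+\theta\epsilon_{ij}s_is_j)$. Then $\mathbb E\hat Z=1$. Every subgraph with even degrees is an edge-disjoint union of cycles, so
$$\mathbb E\hat Z^2=\sum_{E\text{ even}}\theta^{2|E|}\le\exp\sum_{\text{cycles }\gamma}\theta^{2|\gamma|}=e^{o(N)}.$$
The last step uses the tree-like property and the bound $Nc(c-1)^{k-1}$ on the number of $k$-cycles. The Paley–Zygmund inequality gives $\mathbb P(\hat Z\ge\frac12)\ge e^{-o(N)}$. McDiarmid's inequality for $\log\hat Z$ then gives $\hat Z\ge e^{-o(N)}$ with probability tending to one.

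In the planted law of $(\epsilon,s)$, the spins are uniform and the products $\epsilon_{ij}s_is_j$ are independent with mean $\theta$. The true joint law has density $1/\hat Z$ with respect to it. So events that are exponentially rare under the planted law have true probability $o(1)$.

Fix $R_0<R$. For a vertex $j$ whose ball of radius $R+1$ is a tree, consider the conditional law of the spins in $B(j,R_0)$ given those outside $B(j,R)$. Let $D_j$ be its total variation distance from the free measure. By extremality, the planted mean of $D_j$ tends to zero as $R\to\infty$. By bounded differences, the average of the $D_j$ concentrates exponentially under the planted law. This average is therefore also small under the true law.

The Gibbs mean of $D_j$ bounds the distance between the marginal on $B(j,R_0)$ and the free measure. A diagonal choice of $V_N$ finishes the proof. ∎

## 4 Results for specific graphs

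### 4.1 RR graph case

Consider case (c) or (d) of Proposition 10. In case (d), set $x=m=0$ and $\theta=\tanh K$. Let $S=s_1+\dots+s_c$, and give $(s_0,\dots,s_c)$ the law proportional to $e^{(Ks_0+x)S}$.

**Corollary 11.** The threshold is given by
$$\frac1{\alpha_c}=\min_{t,y\in\mathbb R}\mathbb E\big(s_0(tS+y)+Z\big)_-^2<\frac12.\tag{15}$$
For $\alpha>\alpha_c$, let $(b,y,r)$ minimize $\Phi(s_0(bKS+y),r)$, with $y=0$ when $x=0$. Then, in probability and simultaneously for all choices of spin $0$ in $V_N$,
$$|\hat J-bJ_{0\cdot}|_\infty\to0,\qquad|\hat J-J_{0\cdot}|^2\to c(b-1)^2K^2+r^2\,\frac{1+(c-1)\theta^2}{(1-\theta^2)(1-m^2)}.\tag{16}$$
The bias factor satisfies $b>0$. In the paramagnetic case $x=0$, it satisfies $b>1$.

*Proof.* Gauge away the signs, and let $\Omega$ be the set of neighbors of $0$. If $k$ lies in the branch of $j\in\Omega$, then $\mathbb E[s_k-\sigma m\mid s_0,s_\Omega,\sigma]$ is a multiple of $s_j-\sigma m$. So this conditional expectation maps $\mathcal H$ into the span of $s_0\sigma$ and the variables $s_0s_j$, $j\in\Omega$.

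By Jensen's inequality and permutation symmetry, both problems in (3) reduce to $f=s_0(tS+y\sigma)$. This gives (15) and $\bar J=bJ_{0\cdot}$.

Next, $1/(C^{-1})_{00}=\min_u\mathbb E(1-u\cdot a)^2$, and the minimizer has $\|u\|\le1$. This minimum converges to $\inf_{f\in\mathcal H}\mathbb E(1-f)^2$. The upper bound follows by local approximation, and the lower bound from Lemma 6 with Fatou's lemma and Jensen's inequality. Regressing $s_0$ on $S$ and a constant under $\nu$ gives the value
$$\frac{(1-m^2)(1-\theta^2)}{1+(c-1)\theta^2}.$$
The same holds at every vertex of $V_N$. Since $C^{-1}$ is bounded and $\operatorname{Tr}\Sigma^{-1}=\operatorname{Tr}C^{-1}+O(1)$, (5) gives (16).

Theorem 2 applies along every convergent sequence of vertices in $V_N$. So the largest failure probability over $V_N$ is $o(1/N)$, and a union bound gives simultaneity.

Finally, put $\bar\psi(t)=\mathbb E\psi_\chi(t+rZ)$, a positive decreasing function. By (4) and flip symmetry,
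$$g(S)=\mathbb P(s_0=1\mid S)\,\bar\psi(bKS+y)-\mathbb P(s_0=-1\mid S)\,\bar\psi(-bKS-y)$$
is orthogonal to $1$ and $S$. If $b\le0$, then $g$ is strictly increasing, which is impossible. The inequality $b>1$ is proved in Appendix C. ∎

For $x=0$, equations (4) are the EOS of [1] with $Q=r^2$, and (16) is the learning curve predicted there. They apply only above (15). For $(c,K)=(3,0.4)$, one of the parameter choices in [1], numerical evaluation gives $\alpha_c\approx2.69$.

For $x>0$, the additional order parameter $y$ enters. The student can read the phase $\sigma$ from the other spins, using couplings of vanishing Euclidean norm as in (2).

For $\alpha>\alpha_c$, thresholding at any level in $(0,bK)$ recovers the neighborhoods of all vertices in $V_N$ with high probability. For ferromagnets on vertex-transitive graphs of diverging girth, this is the entire network, at every temperature.

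### 4.2 ER graph case

Reference [1] also gives a network-averaged error for ER graphs, whose degrees are unbounded. The next result shows that the estimator is then undefined on part of the network.

**Proposition 12.** Let $G_N$ be an ER graph with fixed mean degree $d>0$ and couplings $\pm K$ with arbitrary signs. For every $K>0$ and every $\alpha$, with probability tending to one, the PL estimator fails to exist at a positive fraction of the vertices.

*Proof.* With high probability there are at least $e^{-d}N/2$ isolated vertices. Their columns in the data consist of independent uniform signs. This is all that the proof of Lemma 8(b) needs, so that statement holds with $\eta_0$ depending only on $\alpha$ and $d$.

Suppose that $0$ has at least $k$ neighbors of degree one. For $k$ such neighbors, the variables $\operatorname{sign}(J_{0j})a_j$ are independent with mean $\tanh K$. Let $w\cdot a$ be their average divided by $\tanh K$. Then
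$$\mathbb E(1-w\cdot a)^2=\frac1{k\sinh^2K}<\eta_0$$
for a large fixed $k$. By the law of large numbers and Lemma 8(b), no minimizer exists with probability $1-o(1)$, uniformly over such vertices. These vertices have positive limiting density, so Markov's inequality finishes the proof. ∎

### 4.3 Square lattice case

For $K\ne K_c$ and large $\alpha$, Theorem 2 and Lemma 1(c) show that thresholding at $K/2$ recovers the entire torus. Reference [1] argued that loops might also bias the couplings to non-neighbors, but its simulations detected no such bias. We prove that the bias is present.

**Proposition 13.** On the square lattice, for every sufficiently small $K>0$ and all sufficiently large $\alpha$, some non-neighbor $j$ of $0$ has $\bar J_j\ne0$.

*Proof.* Suppose that $\bar J$ is supported on the set $\Omega$ of neighbors. By symmetry and uniqueness, $f_*=bh$ for some $b$. Then $g=\mathbb E[s_0\psi\mid(s_j)_{j\ne0}]$ is an odd symmetric function of $\tau=s_\Omega$. By (4), $\mathbb E[gs_k]=0$ for all $k\ne0$.

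*Step 1: $g$ vanishes.* Take $k=(0,2)$. The function $\mathbb E[s_k\mid\tau]$ is a sum of linear and cubic monomials in $\tau$. Consider its high-temperature cumulant expansion, which converges for small $K$. Call the sites outside $\Omega\cup\{0\}$ free. A term of order $K^p$ is a multiset of $p$ edges, connected through free sites, in which $k$ is the only free site of odd degree.

A cubic term uses edges to three sites of $\Omega$, two of which are opposite. Joining free neighbors of two opposite sites through free sites takes at least four more edges. So $p\ge7$. For $p=7$, parity forces the third boundary edge to attach at $k$. This leaves one diagram, in which $k$ is joined to $(0,1)$ by one edge and to each of $(\pm1,0)$ by three.

The contribution of this diagram is the mixed term of $\tanh(K\tau_1+K^3\tau_2+K^3\tau_3)$, namely $-2K^7\tau_1\tau_2\tau_3$. So the four cubic coefficients sum to $-2K^7+O(K^8)$, which is nonzero for small $K$.

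Now $g$ is orthogonal to each $\tau_j$, and by rotation symmetry it has the same correlation with all four cubic monomials. Since $\mathbb E[gs_k]=0$, that correlation is zero. Thus $g$ is orthogonal to every odd function of $\tau$, and $g=0$.

*Step 2: this is impossible for large $\alpha$.* Suppose that $g=0$ along a sequence $\alpha\to\infty$. By Lemma 1(c) and (4), $b\to1$ and $r,\chi\to0$. Gaussian integration by parts in (4) gives $1/(\alpha\chi)\to\mathbb E\ell''(h)$. Hence
$$r^2/\chi\to\mathbb E\ell'(h)^2/\mathbb E\ell''(h)=1 .$$
Taylor expansion now gives, uniformly for bounded $t$,
$$\bar\psi(t)=1-\tanh t+\chi\,(2\tanh t-1)\operatorname{sech}^2t+o(\chi).$$
At a configuration with $K\sum_j\tau_j=z$, it follows that
$$0=g=\tanh z-\tanh bz+\chi\tanh z\operatorname{sech}^2z+o(\chi).$$
Therefore $(b-1)/\chi\to(\tanh z)/z$ for both $z=2K$ and $z=4K$. These two limits differ, a contradiction. ∎

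By (5), a sufficiently small fixed threshold therefore produces false edges with probability tending to one. This does not happen at the vertices covered by Corollary 11.

### 4.4 Interaction screening

The existence threshold is the same for the interaction screening cost $\ell(x)=e^{-x}$. Below $\alpha_c$, the separating vector of Theorem 2(a) rules out a minimizer. Above $\alpha_c$, the PL minimizer is unique, so no nonzero $w$ has $w\cdot a^\mu\ge0$ for all $\mu$. The exponential cost is then coercive and has a minimizer. We do not prove the analogue of Theorem 2(b) for this cost.

## 5 Summary and discussion

For bounded-degree teachers with pure local limits, the convex problems (3) determine the existence, bias and noise of the PL estimator. For paramagnets on RR graphs, this proves the ansatz and EOS of [1] and corrects their range of validity. Beyond that setting, the same problems describe an additional order parameter in ordered phases and spurious couplings on lattices.

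Several cases remain open. We do not treat the spin-glass phase or the critical point of lattices. For ER graphs we prove only the negative result, and not the formula of [1] for a vertex of fixed degree. On RR graphs, our reconstruction statement omits $o(N)$ vertices, which include those near short cycles.

## Appendix A. Proof of Lemma 1

For finitely supported $w$, the variance bound gives $\|w\cdot a\|_2^2\le\Lambda|w|^2+(w\cdot m)^2$. By (1), $\mathbb E|w\cdot a|\ge\kappa|w|$. Also $\mathbb E|w\cdot a|\ge|w\cdot m|$. Using the second part of (1) and taking closures, we obtain
$$\|f\|_2\le A\,\mathbb E|f|\le A'\,\mathbb Ef_-\qquad(f\in\mathcal H).\tag{17}$$

(a) By Jensen's inequality and (17), $\mathbb E(f+Z)_-^2$ is coercive on $\mathcal H$. Its infimum is therefore attained, and it is positive because $Z$ is unbounded and independent of $f$. The value at $f=0$ is $1/2$. The derivative there in the direction $h$ is $-2\,\mathbb Eh\,\mathbb EZ_-$. This is negative if $h\ne0$, since $\mathbb Eh=\mathbb E[h\tanh h]$.

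(b) Work on the closed convex cone of triples $(f,\rho,V)$ with $\|V\|_2\le\rho/\sqrt\alpha$. Suppose that the lower bound fails. Since $\ell(x)\ge2x_-$, there are triples with $\|f\|_2+\rho=1$ and $\mathbb E(f+\rho Z+V)_-\to0$. By (17), $\rho$ stays away from zero. A weak limit satisfies $f+\rho Z+V\ge0$. Hence $\mathbb E(f/\rho+Z)_-^2\le1/\alpha$, contradicting $\alpha>\alpha_c$.

A minimizing triple $(f_*,r,V)$ therefore exists. Put $\psi=-\ell'(f_*+rZ+V)\in(0,2)$. Optimality in $V$ gives $V=\chi\psi$ with $\chi=r/(\sqrt\alpha\|\psi\|_2)$. So $\psi=\psi_\chi(f_*+rZ)$. Optimality in $f$ gives the first equation of (4).

The derivative in the direction $(0,1,\psi/(\sqrt\alpha\|\psi\|_2))$ is $-\mathbb E[Z\psi]-\|\psi\|_2/\sqrt\alpha$. It would be negative if $r=0$. So $r>0$ and this derivative vanishes, which gives the rest of (4).

By strict convexity of $\ell$, any two minimizers share the same $f+\rho Z+V$, and hence the same $\psi$. If their values of $\rho$ differed, then $Z$ plus a bounded variable would be a function of the spins. This is impossible, so the minimizer is unique.

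(c) The functional $\Phi$ increases with $\alpha$, and $\Phi(h,0)=\mathbb E\ell(h)$. So $(f_*,r)$ stays bounded, and
$$\mathbb E\ell(f_*+rZ)\le\mathbb E\ell(h)+2r/\sqrt\alpha .$$
The conditional law of $s_0$ gives $\mathbb E[\ell'(h)f]=0$ for $f\in\mathcal H$. Strict convexity then forces $f_*+rZ-h\to0$ in probability, and hence in $L^1$. Jensen's inequality and (17) give the claim. ∎

## Appendix B. Proof of Lemma 8

We use the compressible–incompressible dichotomy of [20] with the rounding of [13]. Call a unit vector in $\mathbb R^d$ *$\rho$-compressible* if fewer than $\rho d$ of its coordinates exceed $\rho/\sqrt d$ in absolute value.

**Claim.** Let $b_1,\dots,b_q\in\{\pm1\}^d$ be independent, with $q\ge\kappa_0d$ and $\mathbb P(|x\cdot b_i|\ge\kappa_0|x|)\ge\kappa_0$ for all $x$. There is a $\rho>0$ such that, with probability at least $1-e^{-\kappa d}$, every $\rho$-compressible $x$ has $|x\cdot b_i|\ge\kappa_0/4$ for at least $\kappa_0q/4$ indices.

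To prove it, round $x$ to $x'\in(\eta/\sqrt d)\mathbb Z^d$, where $\rho<\eta<1/2$. A small coordinate becomes nonzero with probability at most $\rho/\eta$. By Markov's inequality, some rounding has at most $4(\rho+\rho/\eta)d$ nonzero coordinates and satisfies $\sum_i((x-x')\cdot b_i)^2\le\eta^2q$.

For fixed $\eta$, the number of possible $x'$ is at most $e^{\gamma d}$, where $\gamma\to0$ as $\rho\to0$. By Chernoff's bound, each $x'$ has $|x'\cdot b_i|\ge\kappa_0/2$ for at least $\kappa_0q/2$ indices, except with probability $e^{-\kappa_0q/8}$. The rounding error exceeds $\kappa_0/4$ for at most $16\eta^2q/\kappa_0^2$ indices. Choosing first $\eta$ and then $\rho$ small proves the claim.

(a) By (1), the claim covers compressible unit vectors $w$. If $w$ is not compressible, round it to $w'\in(\eta/\sqrt n)\mathbb Z^n$ with a new $\eta\le\rho/2$, so that $\sum_\mu((w-w')\cdot a^\mu)^2\le\eta^2M$.

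Some independent set of the graph contains $\kappa\rho n$ coordinates of $w'$ of size at least $\rho/(2\sqrt n)$. Condition on the other spins. The Kolmogorov–Rogozin inequality gives $\mathbb P(|w'\cdot a|\le4\eta)\le A_\rho\eta$ for large $n$.

If fewer than $M/9$ indices have $|w\cdot a^\mu|\ge\eta$, then at least $7M/9$ have $|w'\cdot a^\mu|\le4\eta$. The probability that this happens for some $w'$ is at most
$$(A/\eta)^n\,2^M(A_\rho\eta)^{7M/9}.$$
Since $7\alpha/9>1$, this is exponentially small for small $\eta$.

(b) Take an independent set $I$ of at least $\kappa N$ vertices other than $0$. Condition on all data columns outside $I$. The remaining entries are independent and take each sign with probability at least $\kappa$.

Apply the claim to these columns, viewed as vectors in $\mathbb R^M$. It shows that no unit vector $y$ with $\sum_\mu y_\mu a^\mu=0$ is compressible. So every such $y$ has $|y|_1\ge\rho^2\sqrt M$.

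If no separating $w'$ exists, Gordan's theorem gives such a $y$ with $y\ge0$. Then
$$0=\sum_\mu y_\mu\,w\cdot a^\mu\ge|y|_1-\sqrt{\eta_0M}>0$$
whenever $\eta_0<\rho^4$. This is a contradiction. ∎

## Appendix C. The bias factor exceeds one

Let $x=0$, so that $f_*=bh$. We have $\mathbb P(h=-t)=e^{-2t}\mathbb P(h=t)$, so (4) gives
$$\sum_{t>0}t\,\mathbb P(h=t)\,[\bar\psi(bt)-e^{-2t}\bar\psi(-bt)]=0 .$$
With $r$ and $\chi$ held fixed, the left side decreases in $b$. It therefore suffices to prove that
$$e^t\bar\psi(t)>e^{-t}\bar\psi(-t)\qquad(t>0).\tag{18}$$

Put $k(t)=e^t\psi_\chi(t)$, $p=\psi_\chi(t)/2$ and $q=\psi_\chi(-t)/2$. The definition of $\psi_\chi$ reads
$$\log\frac{1-p}p=2t+4\chi p,\qquad\log\frac{1-q}q=-2t+4\chi q .$$
The first equation expresses $t$ as a concave decreasing function of $\log p$. Hence $k$ is log-concave.

Adding the two equations shows that $\delta=1-p-q$ is positive. Eliminating $\chi$ gives
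$$(p+q)\Big(2t-\log\frac qp\Big)=q\log\Big(1+\frac\delta q\Big)-p\log\Big(1+\frac\delta p\Big).$$
For $t>0$ we have $q>p$, and $z\log(1+\delta/z)$ increases in $z$. So the right side is positive, which means that $k(t)>k(-t)$.

Let $\bar k(t)=\mathbb Ek(t+rZ)$. This function is log-concave by Prékopa's theorem. With $\phi_r$ the density of $rZ$, for $t>0$,
$$\bar k(t)-\bar k(-t)=\int_0^\infty[k(z)-k(-z)]\,[\phi_r(t-z)-\phi_r(t+z)]\,dz>0 .$$
A Gaussian change of measure gives $e^t\bar\psi(t)=e^{r^2/2}\bar k(t-r^2)$. By log-concavity,
$$\frac{\bar k(t-r^2)}{\bar k(-t-r^2)}\ge\frac{\bar k(t)}{\bar k(-t)}>1 .$$
This proves (18). ∎
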